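# One Sample Sequences Monotone Hazard Rate Jobs within π/2, and This Is Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jobs with independent stochastic processing times are to be sequenced non-preemptively on one machine so as to minimize the expected total weighted completion time. The distributions are unknown, and the scheduler sees one sample of each. Te Rietmole and Uetz proposed to order the jobs by weight over sample, and gave conditions under which this is no worse than a random order. We ask how far this rule is from the optimal policy that knows the distributions. If every distribution has a monotone hazard rate, the worst-case ratio is exactly π/2, even when all jobs have distributions of different shapes. No non-preemptive algorithm with one sample per job has a better ratio, even for exponential jobs of unit weight. The rule's guarantee fails under the weaker assumption of decreasing mean residual life.

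## 1 Introduction, Motivation, and Results

On a single machine, the total weighted completion time is minimized by ordering the jobs by weight over processing time [10]. For independent stochastic processing times, the same rule applied to the means is optimal in expectation [8]. Te Rietmole and Uetz [7] considered a scheduler that has just one sample per job, and studied the algorithm SAM that uses the samples in place of the means. They showed that SAM can be arbitrarily bad. They also showed that it is no worse than a random order in three cases: all distributions are symmetric, or they are scaled copies of one distribution, or they are translates of one distribution and the weights are equal. For exponential jobs with separated priorities they obtained a sharper bound.

A random order can itself be far from optimal. Moreover, none of these cases covers an instance with one deterministic and one exponential job. We therefore ask what it costs to have one sample instead of the distributions, when each distribution is well behaved but the distributions are unrelated. We take "well behaved" to mean a monotone hazard rate (MHR). This includes deterministic, uniform, exponential and Erlang jobs, and all log-concave densities.

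The closest result comes from data structures. For exponential jobs, the cost of SAM has the same form as the stationary search cost of the move-to-front rule. Chung, Hajela and Seymour [3] used Hilbert's inequality to bound the latter by π/2 times the optimum, matching an example of Gonnet, Munro and Suwanda [4]. So the ratio of SAM on exponential jobs is their theorem in different language. The general case does not reduce to it pair by pair, because MHR jobs can be misordered more often than exponential jobs with the same means (Example 2.2).

A sample can also be viewed as a prediction. For adversarial prediction errors of distortion at most $\alpha$, Ayalon and Cohen [1] showed that Smith's rule has ratio exactly $\sqrt\alpha$ on one machine. Samples of MHR jobs have unbounded distortion, so this result does not apply. Mitzenmacher [6] computed the loss from exponentially distributed predictions when the job sizes are i.i.d. exponential. Outside scheduling, optimal guarantees from samples are known for the prophet inequality [9] and for pricing with MHR values [5].

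Our main result is that SAM is a π/2-approximation on all MHR instances. The proof strengthens Hilbert's inequality by two free parameters per job, and sets them according to how far the job is from exponential. A short Bayesian argument shows that no single-sample algorithm has a better worst-case ratio on this class.

## 2 Preliminaries: Sequencing by Samples, One Pair at a Time

An instance $I$ has $n$ jobs with weights $w_j>0$ and independent processing times $P_j$. An algorithm sees the weights and one independent sample $p'_j\sim P_j$ per job, and runs the jobs without preemption. It may randomize and may react to the processing times it observes. Its cost is $\mathbb E[\sum_j w_jC_j]$, where $C_j$ is the completion time of job $j$ and the expectation includes the samples.

SAM orders the jobs by non-increasing $w_j/p'_j$, breaking ties arbitrarily. Let $L_I$ be the optimal cost of a non-preemptive policy that knows the distributions but not the realizations. By [8], it is attained by ordering the jobs by non-decreasing $r_j:=\mathbb E[P_j]/w_j$.

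**Definition 2.1.** A positive random variable $X$ is *MHR* if $\bar F(t)=\mathbb P[X>t]$ is log-concave. It is *regular* if it has a density $f$ and its hazard rate $h=f/\bar F$ is finite, continuous and strictly increasing on $[0,\infty)$.

Write $j\to k$ if SAM runs $j$ before $k$. Put $c_{jk}=r_j\mathbb P[j\to k]+r_k\mathbb P[k\to j]$ for $j\ne k$, and $c_{jj}=r_j$. Then

$$
\begin{aligned}
\mathrm{cost}_I(\mathrm{SAM})&=\tfrac12\sum_j w_j^2r_j+\tfrac12\sum_{j,k}w_jw_k\,c_{jk},\\
L_I&=\tfrac12\sum_j w_j^2r_j+\tfrac12\sum_{j,k}w_jw_k\min(r_j,r_k).
\end{aligned}\tag{1}
$$

Whenever we consider a pair, we name its jobs so that $r_j\le r_k$, and write

$$\rho=r_j/r_k,\qquad v=\frac1{1+\rho},\qquad X_j=P_j/\mathbb E[P_j],\qquad q=\mathbb P[X_k<\rho X_j].$$

For $j=k$ we use two independent copies. If ties have probability zero, then

$$c_{jk}=r_j\,(2v+v^3\Lambda),\qquad\text{where }\Lambda:=(1-\rho)(1+\rho)^3\,(q/\rho-v).\tag{2}$$

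Two exponential jobs have $q=\rho v$, so $\Lambda$ measures the excess over the exponential case.

**Example 2.2.** For two exponential jobs, $c_{jk}/\min(r_j,r_k)=2v$ tends to $2$ as $\rho\to0$. Hence comparing the double sums in (1) term by term cannot give a constant below $2$. If instead $j$ is deterministic and $k$ is exponential, then $q=1-e^{-\rho}>\rho v$. So $\Lambda>0$ for all $\rho<1$, and for $\ln 2<\rho<1$ SAM is even worse than random on this pair.

$$\boxed{\text{Can a mix of MHR distributions be harder to sequence than exponential ones?}}$$

In the worst case over instances, it cannot.

**Theorem 2.3.** *If all processing times are independent and MHR, then $\mathrm{cost}_I(\mathrm{SAM})\le\frac\pi2L_I$.*

Sections 3–5 prove this theorem, and Section 6 shows that it is tight.

## 3 A Hilbert Inequality with Free Parameters

Give each job two real parameters $a_j,b_j$, and let $K=15/7$. For a pair with $r_j\le r_k$, define

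$$
\begin{aligned}
A&=(1-\rho^2)a_j+\rho(3-\rho)b_j,\\
B&=(1-\rho^2)a_k+(1-3\rho)b_k,\\
R&=K\big[(1+\rho)^2a_ja_k+(1+\rho)a_jb_k+\rho(1+\rho)b_ja_k+2\rho\, b_jb_k\big],\\
\kappa_{jk}=\kappa_{kj}&=r_j\big(2v+v^3(A-B-R)\big).
\end{aligned}
$$

**Lemma 3.1.** *For every choice of the parameters,*
$$\sum_{j,k}w_jw_k\kappa_{jk}\le\frac\pi2\sum_{j,k}w_jw_k\min(r_j,r_k).$$

With all parameters zero, this is the inequality of [3].

*Proof.* In $L^2(0,\infty)$ consider

$$\Phi=\sum_jw_j\mathbf 1_{[0,r_j]},\qquad U(t)=\sum_jw_je^{-t/r_j},\qquad V=tU'+\tfrac12U,$$
$$W(t)=\sum_jw_j\big(a_j+b_j(1-t/r_j)\big)e^{-t/r_j}.$$

Let $s=\frac12+i\xi$ and $M=\sum_jw_jr_j^s$. The Mellin transforms of $\Phi,U,V$ at $s$ are $M/s$, $\Gamma(s)M$ and $-i\xi\Gamma(s)M$. Moreover, $|\Gamma(s)|^2=\pi/\cosh\pi\xi$. Since $\pi^2/2>74/15$ and $\pi^4/24>56/15$,

$$\cosh\pi\xi\ge(1+4\xi^2)\big(1+\tfrac{14}{15}\xi^2\big).$$

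Plancherel's theorem therefore gives $\frac\pi4\|\Phi\|^2\ge\|U\|^2+\frac{14}{15}\|V\|^2$. Also, $\frac{14}{15}\|V\|^2\ge2\langle V,W\rangle-\frac{15}{14}\|W\|^2$. Hence

$$\tfrac\pi2\|\Phi\|^2\ge2\|U\|^2+4\langle V,W\rangle-K\|W\|^2.$$

Here $\|\Phi\|^2=\sum_{j,k}w_jw_k\min(r_j,r_k)$. Expand the right side as a symmetric double sum, using $\int_0^\infty t^\ell e^{-(1+\rho)t}dt=\ell!\,v^{\ell+1}$. Its three terms have the kernels $2vr_j$, $v^3(A-B)r_j$ and $-v^3Rr_j$. ∎

By (1) and (2), it remains to choose the parameters so that every pair satisfies $\Lambda\le A-B-R$. In words, a non-exponential job may cause extra cost against jobs of larger ratio, provided that it saves enough against jobs of smaller ratio.

## 4 Measuring the Distance from an Exponential Job

All distributions in this section are regular and have mean $1$. We say that a function has *pattern* $(+,-)$ if it is non-negative up to some point and non-positive afterwards. If $G$ is log-concave with $G(0)=1$, then $G(t)-e^{-st}$ has this pattern.

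### 4.1 The Parameters of One Job

Let $F=1-\bar F$ and

$$\phi(t)=\int_0^t\bar F,\qquad D=\phi-F,\qquad x(s)=\int_0^\infty\bar F(t)e^{-st}dt=\frac{1-\mathbb E[e^{-sX}]}{s}.$$

Since $dD/d\phi=1-h$, the function $D$ is strictly concave in $\phi\in[0,1)$ and tends to $0$ at both ends. This is the classical concavity of the total time on test transform [2]. Thus $0\le D\le\bar F$. From $\phi'=1-\phi+D$ and Jensen's inequality we get

$$1-e^{-t}\le\phi(t)\le t,\qquad \frac1{1+s}<x(s)\le\frac{1-e^{-s}}s\le\frac2{2+s}.\tag{3}$$

Define $\varepsilon\in(0,\frac12]$ by $x(1)=1/(2-\varepsilon)$, and let $d=\max D$. Both would vanish for an exponential job. Put

$$\tau=\max(d,\varepsilon),\qquad\lambda=\min(1,4\sqrt\tau),$$

and choose

$$a=(1-\lambda)\varepsilon,\qquad b=\min(\lambda\tau,\,1/K).\tag{4}$$

For error terms we use $u=(1-\lambda)\tau\ge a$ and $S=\tau\,(2.41+2\ln(1/\lambda))$.

Call the job *small* if $\tau<1/16$ and *large* otherwise. These words refer only to its distance from exponential. A large job has $a=u=0$, $\tau\le Kb$ and $S=2.41\tau$. A small job has $\tau=u+b=\lambda^2/16$ and $b=\lambda^3/16$. Maximizing over $\lambda\in(0,1)$ gives

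$$
\begin{aligned}
&\text{all jobs:}&&u\le\tfrac1{108},\quad u^2\le\tfrac b{108},\quad u\tau\le\tfrac b{64},\quad K(a+b)\le1;\\
&\text{small jobs:}&&\tau\le\tfrac14\sqrt b,\quad S\le0.675\sqrt b,\quad S\le\tfrac{2.41}{16}.
\end{aligned}\tag{5}
$$

The second bound for small jobs uses $\max_\lambda\sqrt\lambda\,(2.41+2\ln(1/\lambda))=4e^{-0.3975}<2.7$. Splitting the next integral at $\ln(1/\tau)$ and using (3), we also get

$$\int_0^\infty\min(\tau,\bar F)\le\tau\big(1+\ln(1/\tau)\big)\le1.57\,S.\tag{6}$$

If the partner $k$ of job $j$ were exponential, we would have $q=\rho\,x_j(\rho)$, and $\Lambda$ would equal

$$g:=(1-\rho)(1+\rho)^3\big(x_j(\rho)-v\big).$$

The following one-job estimate is proved in the appendix.

**Lemma 4.1.** *For $\rho\le1$ we have $x_j(\rho)\le1/(1+\rho-\varepsilon_j)$. For $\rho\le\frac12$,*
$$g\le\min\{\,0.53\rho,\ \ 1.2\rho S_j,\ \ A-0.2\rho b_j\,\}.$$

### 4.2 Two Jobs

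Fix a pair, and put $Z=\rho X_j$, $x=x_j(\rho)$ and

$$m=\mathbb E[\min(X_k,Z)],\qquad\alpha=\mathbb E[D_j(X_k/\rho)],\qquad\beta=\mathbb E[D_k(Z)].$$

We have $m=\mathbb E[\phi_k(Z)]=\rho\,\mathbb E[\phi_j(X_k/\rho)]$. Hence $\beta=m-q$ and $\alpha=m/\rho-1+q$. Together with (3) and $D\le\min(\tau,\bar F)$, this gives

$$m=\rho v(1+\alpha+\beta),\qquad\rho v\le\rho x\le m\le\rho,\qquad\alpha\le\min(\tau_j,\rho),\qquad\beta\le\tau_k.\tag{7}$$

Define $\gamma$ by $m=\rho x(1+\beta+\gamma)$. Then $\beta$ represents the saving due to job $k$, and $\gamma$ the interaction of the two shapes.

**Lemma 4.2.** *The following inequalities hold.*

1. $\beta\ge\varepsilon_k\min(m,1-m)$.
2. $\beta\ge\tau_k\,m(1-m)$.
3. $\gamma\le\min\{\,\beta/\ln(1/m),\ \ \tau_j\tau_k,\ \ 1.57\rho S_j\tau_k\,\}$.

*Proof.* (1) Let $Z_s$ be exponential with rate $s$, and put $\beta_s=\mathbb E[D_k(Z_s)]$. Choose $s$ so that $\mathbb E[\phi_k(Z_s)]=x_k(s)$ equals $m$. The function $\bar F_k(t)(\mathbb P[Z>t]-e^{-st})$ has pattern $(+,-)$ and integral $0$. Multiplying it by the increasing function $h_k$ and integrating gives $q\le\mathbb P[X_k<Z_s]$. So $\beta\ge\beta_s$.

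By concavity, $D_k/\phi_k$ decreases and $D_k/(1-\phi_k)$ increases. Their averages under the weights $\phi_ke^{-st}$ and $(1-\phi_k)e^{-st}$ are $\beta_s/x_k(s)$ and $\beta_s/(1-x_k(s))$. The first average therefore increases in $s$, and the second decreases. At $s=1$ both are at least $\varepsilon_k$, because

$$\beta_1=2x_k(1)-1=\varepsilon_kx_k(1)\quad\text{and}\quad x_k(1)\ge\tfrac12.$$

Use the first average if $s\ge1$, and the second otherwise.

(2) Let $t^*$ maximize $D_k$, and put

$$z=\phi_k(t^*),\qquad\psi=\frac{(\phi_k-z)^+}{1-z},\qquad J=\mathbb E[\psi(Z)].$$

Concavity gives $D_k\ge d_k(\phi_k-\psi)/z$, so $\beta\ge d_k(m-J)/z$.

The function $G(y)=\mathbb P[\phi_k(Z)>y]$ is log-concave on $[0,1)$, since $\phi_k^{-1}$ is convex. Its integral is $m$. Choose $\sigma>0$ with $\int_0^1e^{-\sigma y}dy=m$. The pattern of $G(y)-e^{-\sigma y}$ and two applications of Jensen's inequality give

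$$J=\frac1{1-z}\int_z^1G\le e^{-\sigma z}\int_0^1e^{-\sigma(1-z)y}dy\le m^{2z}\,m^{1-z}=m^{1+z}.$$

Consequently

$$\beta\ge d_km\,\frac{1-m^z}z\ge d_km(1-m),\qquad\beta\ge d_kJ\,\frac{m^{-z}-1}z\ge d_kJ\ln\frac1m.\tag{8}$$

The first inequality and part (1) prove part (2).

(3) Let $Y(t)=\int_0^\infty\bar F_j(t+s)e^{-\rho s}ds$ and $\Psi=\bar F_j-Y/x$. The ratio $\bar F_j(t+s)/\bar F_j(s)$ decreases in $s$. This gives $Y\le x\bar F_j$. By Chebyshev's integral inequality for the density $\bar F_j$, it also gives $Y\ge x(1-\phi_j)$. Thus

$$0\le\Psi\le D_j\le\min(\tau_j,\bar F_j).$$

We have $Y(0)=x$, $Y'=\rho Y-\bar F_j$ and $-D_k'=f_k-\bar F_k$. Integration by parts yields $-\int Y(t/\rho)D_k'(t)\,dt=x-m/\rho$. Also, $-\int\bar F_j(t/\rho)D_k'(t)\,dt=q-m=-\beta$. Therefore

$$\gamma=-\int_0^\infty\Psi(t/\rho)\,D_k'(t)\,dt.$$

Only $t\ge t^*$ contributes positively, and there $d_k-D_k\le d_k\psi$. Since $\min(\tau_j,\bar F_j)$ is non-increasing,

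$$\gamma\le d_k\int_0^\infty\min\big(\tau_j,\bar F_j(t/\rho)\big)\,d\psi(t).$$

The integral is at most $J$ and at most $\tau_j$. By $\psi(t)\le t$ and (6), it is also at most $1.57\rho S_j$. Now apply (8) and $d_k\le\tau_k$. ∎

## 5 The Upper Bound

**Proposition 5.1.** *With the parameters (4), every pair of regular jobs satisfies $\Lambda\le A-B-R$.*

We prove this separately for $\rho\le\frac12$ and $\rho\ge\frac12$.

### 5.1 Jobs with Distant Ratios

Let $\rho\le\frac12$. From $q=m-\beta$ and the definition of $\gamma$,

$$\Lambda=g+(1-\rho)(1+\rho)^3\big[x\gamma-(1-\rho x)\beta/\rho\big].\tag{9}$$

We bound the bracket in two ways.

First, $\ln(1/m)\ge\ln(1/\rho)\ge2(1-\rho)v$. Lemma 4.2(3) and $x\le2/(2+\rho)$ then give

$$(1-\rho)\big[x\gamma-(1-\rho x)\beta/\rho\big]\le\frac\beta\rho\Big[\frac{\rho x(3-\rho)}2-(1-\rho)\Big]\le-\frac\beta\rho\cdot\frac{2(1-2\rho)}{2+\rho}.$$

By Lemma 4.2(2) and (7), $\beta/\rho\ge\tau_kv^2$. Since $2/(2+\rho)\ge v$,

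$$\Lambda\le g-(1-2\rho)\tau_k.\tag{10}$$

Second, Lemma 4.2(1) and (7) give $(1-\rho x)\beta\ge\varepsilon_k\,\rho x(1-\rho x)\ge\varepsilon_k\rho v^2$. Also, $x(1-\rho)(1+\rho)^3\le27/16$ and $\gamma\le1.57\rho S_j\tau_k$. Hence

$$\Lambda\le g-(1-\rho^2)\varepsilon_k+2.7\rho S_j\tau_k.\tag{11}$$

Averaging (10) and (11) with weights $\lambda_k$ and $1-\lambda_k$ yields $\Lambda\le g-B-\rho b_k+2.7\rho S_ju_k$. So it suffices to prove

$$g+2.7\rho S_ju_k+R\le A+\rho b_k.\tag{12}$$

Put $A'=A-0.2\rho b_j$. Then $A'\ge g$ by Lemma 4.1.

*Job $j$ is large.* Here $a_j=0$ and $S_j\le2.41Kb_j$. The terms of (12) that contain $a_k$ or $u_k$ total at most

$$\rho b_j\,K(1.5+2.7\cdot2.41)/108\le0.2\rho b_j.$$

Since $A'\ge2.3\rho b_j$ and $1.87b_k<1$,

$$A-R-2.7\rho S_ju_k\ge A'-2K\rho b_jb_k\ge A'(1-1.87b_k)\ge g-1.87\,g\,b_k.$$

As $g\le0.53\rho$, this is at least $g-\rho b_k$, which proves (12).

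*Job $j$ is small.* We have $(1+\rho)^2\le1-\rho^2+3\rho$ and $1+\rho\le1-\rho^2+2\rho$. With $a_j+b_j\le\tau_j$ and $(1-\rho^2)a_j\le A'$, these give

$$R\le K(a_k+b_k)A'+K\rho\tau_j(3a_k+2b_k).$$

Now use $K(a_k+b_k)\le1$, $A'\ge g$ and $g\le1.2\rho S_j$. Then (12) follows if

$$K(1.2S_j+2\tau_j)\,b_k+\big[(1.2K+2.7)S_j+3K\tau_j\big]u_k\le0.2b_j+b_k.$$

By (5), the left side is at most $0.66\,b_k+\frac12\sqrt{b_jb_k}$. Finally, $\frac12\sqrt{b_jb_k}\le\frac15b_j+\frac5{16}b_k$, which proves (12).

### 5.2 Jobs with Close Ratios

Let $\frac12\le\rho\le1$ and $c=(1-\rho)(1+\rho)^2$. The formulas for $\alpha$ and $\beta$ give $\Lambda=c\,(\alpha-\beta/\rho)$. Put

$$\omega=\min(1,\tau_j+\tau_k),\qquad\delta=\max(0,\,2\rho-1-\rho^3).$$

Then $\delta\le0.09$, and $\delta=0$ for $\rho\le0.6$. Since $\rho v\le m\le\rho$,

$$c\,m(1-m)/\rho\ge\min\{1-\rho,\ (1-\rho^2)^2\}=1-\rho-\rho\delta.$$

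By (7), $1-m\ge2\rho v-m=\rho v(1-\alpha-\beta)$, so $\min(m,1-m)\ge\rho v(1-\omega)$. Averaging parts (2) and (1) of Lemma 4.2 with weights $\lambda_k$ and $1-\lambda_k$ gives

$$c\beta/\rho\ge B+(2-\delta)\rho b_k-(1-\rho^2)\omega a_k.$$

So it suffices to prove

$$c\alpha+(1-\rho^2)\omega a_k+R\le A+(2-\delta)\rho b_k.\tag{13}$$

*Job $j$ is large.* Here $a_j=0$ and $\alpha\le\min(\tau_j,\rho)\le K\rho b_j$. If $a_k>0$, then $k$ is small, so $\omega\le\min(1,2\tau_j)\le Kb_j$. The terms of (13) that contain $a_k$ thus total at most $K(1+\rho)a_kb_j\le0.06\rho b_j$. Since $Kb_j,Kb_k\le1$, we also have $2Kb_jb_k\le(2-\delta)b_k+\delta b_j$. Hence (13) follows from

$$3-\rho-Kc\ge0.06+\delta.$$

The left side is convex in $\rho$ with positive derivative at $\frac12$, so it increases on $[\frac12,1]$. It exceeds $0.08$ at $\rho=\frac12$ and $0.2$ at $\rho=0.6$. This proves (13).

*Job $j$ is small.* By Lemmas 4.1 and 4.2(3) and by (7),

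$$\alpha=\frac m\rho\Big(1+\rho-\frac1x\Big)+\gamma\le\varepsilon_jv(1+\tau_j+\tau_k)+\tau_j\tau_k.$$

Averaging this with $\alpha\le\tau_j$, with weights $1-\lambda_j$ and $\lambda_j$, gives

$$\alpha\le b_j+va_j+u_j\big[v(\tau_j+\tau_k)+\tau_k\big].$$

Insert this into (13), subtract $cb_j+(1-\rho^2)a_j$ from both sides, and divide by $\rho$. The right side becomes

$$(2-1/\rho+\rho^2)\,b_j+(2-\delta)b_k\ge\tfrac14b_j+1.9\,b_k.$$

The left side is at most

$$u_j\big(\tfrac32\tau_j+\tfrac{15}4\tau_k\big)+\tfrac32u_k(\tau_j+\tau_k)+K\big(\tfrac92u_ju_k+3u_jb_k+2b_ju_k+2b_jb_k\big).$$

Using $\tau_j=u_j+b_j$ and $\tau_k\le u_k+Kb_k$ in the mixed terms, this is at most

$$\tfrac32(u_j\tau_j+u_k\tau_k)+15u_ju_k+15u_jb_k+6b_ju_k+5b_jb_k.$$

By (5), $u_ju_k\le(b_j+b_k)/216$. With $b_j\le1/16$ and the other bounds in (5), the sum is at most $0.15\,b_j+0.55\,b_k$. This proves (13) and completes the proof of Proposition 5.1. ∎

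### 5.3 Proof of Theorem 2.3

For regular jobs, Proposition 5.1 and (2) give $c_{jk}\le\kappa_{jk}$ for all $j,k$. Lemma 3.1 and (1) then give the theorem.

For general MHR jobs, note that

$$\mathrm{cost}_I(\mathrm{SAM})=L_I+\sum_{r_j<r_k}w_jw_k(r_k-r_j)\,\mathbb P[k\to j].$$

Approximate each convex function $-\ln\bar F_j$ by finite, increasing, strictly convex $C^1$ functions that vanish at $0$. Convexity gives a common exponential tail bound, so the means converge. After rescaling, we obtain independent regular variables $X_j^{(i)}$ of mean $1$ that converge to $X_j$ in distribution. For $\rho<1$, $0<\eta<1$ and any tie-breaking,

$$\mathbb P[k\to j]\le\mathbb P[X_k<\rho^{1-\eta}X_j]\le\liminf_{i\to\infty}\mathbb P\big[X_k^{(i)}<\rho^{1-\eta}X_j^{(i)}\big].$$

Apply the regular case to the processing times $w_jr_j^{1-\eta}X_j^{(i)}$. Let $i\to\infty$, and then $\eta\to0$. ∎

## 6 Tightness

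Both results below use a continuous version of the power-law example of [4]. Take $n$ jobs of unit weight. Draw their means $r_j$ independently with density proportional to $r^{-3/2}$ on $[1,M]$. Independently, draw the law of each $X_j$ from a fixed distribution on finitely many laws of mean $1$. Let $X$ follow the resulting mixture.

**Lemma 6.1.** *If $\mathbb E[X^{-1/2}]<\infty$, then these random instances satisfy*
$$\lim_{M\to\infty}\lim_{n\to\infty}\frac{\mathbb E_I[\mathrm{cost}_I(\mathrm{SAM})]}{\mathbb E_I[L_I]}=\mathbb E[X^{1/2}]\;\mathbb E[X^{-1/2}].$$

*Proof.* Let $X'$ be an independent copy of $X$, and put $c(s)=\mathbb P[X<sX']+s\,\mathbb P[X>sX']$. By (1), the inner limit is $\mathbb E[c_{12}]/\mathbb E[\min(r_1,r_2)]$. Substituting $s=r_2/r_1$ turns it into

$$\frac{\int_0^\infty(1-|\ln s|/\ln M)^+\,c(s)\,s^{-3/2}\,ds}{\int_0^\infty(1-|\ln s|/\ln M)^+\min(1,s)\,s^{-3/2}\,ds}.$$

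By monotone convergence, the denominator tends to $4$ and the numerator to $\mathbb E\big[2\sqrt{X'/X}+2\sqrt{X/X'}\,\big]$. ∎

**Theorem 6.2.** *Let $\Pi$ be any non-preemptive algorithm with one sample per job, possibly randomized and adaptive. For every $c<\pi/2$ there is an instance with unit weights and exponential processing times on which $\mathrm{cost}_I(\Pi)>c\,L_I$.*

*Proof.* Take the random instances above with $X$ exponential. Given the samples, the processing times are independent. The family $r^{-1}e^{-p/r}$ has monotone likelihood ratio, so the conditional mean of $P_j$ is the same increasing function of $p'_j$ for every $j$. By [8], SAM is therefore an optimal policy given the samples. Thus $\mathbb E_I[\mathrm{cost}_I(\Pi)]\ge\mathbb E_I[\mathrm{cost}_I(\mathrm{SAM})]$. The limit in Lemma 6.1 is $\Gamma(\frac32)\Gamma(\frac12)=\pi/2$. ∎

A standard relaxation of MHR is *decreasing mean residual life*, which requires $\mathbb E[X-t\mid X>t]$ to be non-increasing in $t$. Theorem 2.3 does not extend to this class.

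**Theorem 6.3.** *There is an instance with unit weights and decreasing mean residual lives on which $\mathrm{cost}_I(\mathrm{SAM})>\frac\pi2L_I$.*

*Proof.* Let $Y$ be exponential with mean $1$. Put $Y^*=Y$ if $Y<2$, and $Y^*=3=\mathbb E[Y\mid Y\ge2]$ otherwise. Then $Y^*$ has mean $1$ and mean residual life $\min(1,3-t)$ on $[0,3)$.

Give each job the law of $Y^*$ with probability $\eta$, and that of $Y$ otherwise. At $\eta=0$, the limit in Lemma 6.1 equals $\pi/2$. Its derivative in $\eta$ there is $\frac{\sqrt\pi}2\,\mathbb E[\chi(Y^*)-\chi(Y)]$, where $\chi(t)=2t^{1/2}+t^{-1/2}$. Since $\chi$ is strictly concave on $(\frac32,\infty)$, Jensen's inequality shows that this derivative is positive. ∎

## 7 Conclusions

For independent MHR jobs on one machine, having one sample per job instead of the distributions costs a factor of exactly π/2 in the worst case. Ordering by weight over sample attains this factor. The result also bounds the relative optimality gap of [7]. If $H_I>L_I$ is the expected cost of the worst sequence, then on MHR instances

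$$\frac{\mathrm{cost}_I(\mathrm{SAM})-L_I}{H_I-L_I}\le\frac{\pi/2-1}{H_I/L_I-1}.$$

This tends to zero as $H_I/L_I$ grows, without any separation between individual priorities.

Theorem 6.3 shows that the ratio of SAM is larger under decreasing mean residual life, and we have not determined it there. Nor have we determined the exact ratios for MHR jobs with several samples per job or on parallel machines.

## A Proof of Lemma 4.1

We drop the index $j$ and put $\theta=1-\varepsilon$, $\ell=\ln(1/\lambda)$ and $T=-\ln(1-\theta^2)/\theta^2$.

*Bounds on $T$.* The series $T=\sum_{i\ge0}\theta^{2i}/(i+1)$ shows that $1\le T\le1/\varepsilon$ and that $T$ decreases in $\varepsilon$. With $z=\varepsilon(2-\varepsilon)$, the function

$$T+\ln\varepsilon=-\ln(2-\varepsilon)+\frac{z\ln(1/z)}{1-z}$$

increases in $\varepsilon$. At $\varepsilon=1/16$ we have $T=\frac{256}{225}\ln\frac{256}{31}<2.41$. Hence

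$$T\le2.41+\max\{0,\,-\ln(16\varepsilon)\}\le2.41+2\ell+\ln(\tau/\varepsilon).$$

As $\varepsilon\ln(\tau/\varepsilon)\le\tau-\varepsilon$, we obtain

$$\varepsilon(T-2\ell)\le2.41\,\tau,\qquad\varepsilon T\le S.\tag{14}$$

*A bound on $x(\rho)$.* The function $Q(t)=\bar F(t)-e^{-\theta t}$ has pattern $(+,-)$. By the definition of $\varepsilon$, we have $\int_0^\infty Q(t)e^{-t}dt=0$. So $\Omega(t)=-\int_t^\infty Q(s)e^{t-s}ds$ satisfies

$$0\le\Omega(t)\le\frac{e^{-\theta t}}{1+\theta},\qquad\Omega(0)=0,\qquad\Omega'=\Omega+Q.$$

Taking Laplace transforms gives

$$x(\rho)=\frac1{\theta+\rho}-(1-\rho)\int_0^\infty\Omega(t)e^{-\rho t}dt.$$

This proves the first claim of the lemma. At $\rho=0$ it shows that $\int\Omega=\varepsilon/\theta$, which is also the integral of $e^{-\theta t}/(1+\theta)$ over $[\theta T,\infty)$. Moving the mass of $\Omega$ as far right as its upper bound allows can only decrease its Laplace transform. Hence

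$$\int_0^\infty\Omega(t)e^{-\rho t}dt\ge\frac{\varepsilon\,e^{-\rho\theta T}}{\theta+\rho}.$$

*Bounds on $g$.* Let $\rho\le\frac12$. By (3),

$$g\le\rho\,\frac{(1-\rho)(1+\rho)^2}{2+\rho}\le0.53\rho,$$

because $1+\rho-\rho^2\le0.53(2+\rho)$.

Next put $N=1-(1-\rho^2)e^{-\rho\theta T}$. Then $N\le\rho^2+\rho\theta T\le\rho T(\theta+\rho)$, and the bound on $x(\rho)$ reads

$$\frac g{1-\rho^2}\le\frac{1+\rho}{\theta+\rho}\,\varepsilon N=\varepsilon N+\frac{\varepsilon^2N}{\theta+\rho}\le\varepsilon N+\rho\varepsilon^2T.\tag{15}$$

The first inequality in (15) and (14) give $g\le(1-\rho)(1+\rho)^2\rho S\le\frac{32}{27}\rho S\le1.2\rho S$.

It remains to show that $g\le A-0.2\rho b=(1-\rho^2)a+\rho(2.8-\rho)b$. If $b=1/K$, this follows from $g\le0.53\rho$. So let $b=\lambda\tau$. Since $2\rho\le1$,

$$e^{-\rho\theta T}=\lambda^{2\rho}e^{-\rho(\theta T-2\ell)}\ge\lambda\big[1-\rho(T-2\ell)+\rho\varepsilon T\big].$$

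Substituting this into (15) gives

$$\frac g{1-\rho^2}\le a+\lambda\varepsilon\rho^2+\lambda\rho(1-\rho^2)\,\varepsilon(T-2\ell)+\rho\,\varepsilon^2T\,(1-\lambda+\lambda\rho^2).$$

By (14) and (5), $(1-\lambda)\varepsilon^2T\le uS\le0.07\,b$. Also, $\lambda\varepsilon^2T\le\lambda\varepsilon\le b$. Therefore

$$\frac g{1-\rho^2}\le a+\rho b\,\big[\rho+2.41(1-\rho^2)+0.07+\rho^2\big]\le a+2.7\rho b.$$

Finally, $2.7(1-\rho^2)\le2.8-\rho$, which completes the proof. ∎
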